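# Polylogarithmic Computation of Stochastic Complexity for Naive Bayes and Other Bounded-Depth Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Normalized Maximum Likelihood (NML) code length of a data set involves a normalizing sum over all data sets of the same size. For the Naive Bayes model class, the published algorithms for this sum take time at least linear in the sample size. In this paper we show that, when the class variable is part of the data, the logarithm of the sum can be computed deterministically to within $2^{-d}$ in time polynomial in $d$ and in the bit length of the input. The sample size, the number of classes, the alphabet sizes and the number of attributes of each size may all be given in binary. The same holds for all model classes built from multinomial variables, without tied parameters, by a fixed number of rounds of independent combination and splitting on an observed variable. If the number of rounds is unbounded and definitions may be reused, the problem becomes #P-hard, even with additive error one.

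## 1 INTRODUCTION

A statistical model can be judged by how well it compresses the data. The *Minimum Description Length (MDL)* principle turns this idea into a method for model selection. In its modern form (Rissanen, 1996), each model class is represented by the *Normalized Maximum Likelihood (NML)* distribution of Shtarkov (1987), and the resulting code length is called the *stochastic complexity*. The obstacle to using it is the normalizing constant, or *regret*, which has one term for every possible data set of size $N$.

Kontkanen, Buntine, Myllymäki, Rissanen and Tirri (2003) computed the regret of a multinomial variable with $K$ values in $O(N^2\log K)$ operations. They also reduced the regret of the Naive Bayes class to multinomial regrets, and noted that their recursion extends to that class. The recursion was later accelerated with the fast Fourier transform (Kontkanen & Myllymäki, 2005). For Naive Bayes, generating functions give a quadratic algorithm (Mononen & Myllymäki, 2007). For a single variable, $O(N+K)$ operations suffice for the exact value (Kontkanen & Myllymäki, 2007), and $O(\sqrt{dN}+K)$ suffice for $d$ digits (Mononen & Myllymäki, 2008).

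All these bounds are exponential in the number of bits of $N$. Asymptotic formulas (Rissanen, 1996; Szpankowski & Weinberger, 2012) are much faster, but they assume some relation between $N$ and the size of the model, and their error cannot be chosen by the user.

In this paper we compute the log-regret of Naive Bayes to within $2^{-d}$ in time polynomial in $d$ and in the logarithms of *all* the size parameters. No relation between the parameters is assumed. As in the formulas of Kontkanen et al. (2003), the class variable is part of the data. The result extends to any fixed number of nested applications of the two constructions behind Naive Bayes, namely independence and conditioning on an observed variable. We also prove that the problem is #P-hard when the nesting is unbounded and definitions may be reused.

Two of our tools are well known. Exponential tilting goes back at least to the saddlepoint method (Daniels, 1954). It was combined with Fourier inversion by Keich (2005), and applied to NML coding by Yang and Barron (2017). The sparsity of the Fourier transform of a long sum of independent integer variables was exploited by Diakonikolas, Kane and Stewart (2016). To these we add two structural results. First, the log-regret of every class considered here is concave in $N$, which Marx and Vreeken (2019) showed for a single variable. Second, at bounded depth the log-regret is locally very close to a polynomial of low degree. This second property lets us handle the short sums, whose Fourier transforms need not be sparse.

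Section 2 defines the model classes, states the main theorem and proves concavity. Section 3 gives the algorithm and Section 4 the hardness result. Section 5 discusses what remains open.

## 2 STOCHASTIC COMPLEXITY FOR COMPOSITE MODEL CLASSES

### 2.1 THE NML CRITERION AND THE MODEL CLASSES

A model class $M$ is a family of distributions on a finite set $\mathcal X_M$ of outcomes, extended to sequences by independence. Its regret and log-regret are

$$R_M(n)=\sum_{\mathbf x\in\mathcal X_M^n}\ \sup_{P\in M}P(\mathbf x),\qquad \rho_M(n)=\ln R_M(n),$$

with $R_M(0)=1$. The stochastic complexity of $\mathbf x\in\mathcal X_M^N$ is $-\ln\sup_P P(\mathbf x)+\rho_M(N)$. For our classes the first term is an explicit function of the observed counts, so we consider only the second.

Let $\mathbf 1$ be the class with a single outcome. We call a class *composite* if it is built from $\mathbf 1$ by the following operations.

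- The *product* $A\otimes B$ produces a pair of independent outcomes, one from $A$ and one from $B$.
- The *sum* $A\oplus B$ chooses $A$ or $B$, with a probability that is a free parameter. It records the choice together with an outcome of the chosen class.

We write $KA$ for a sum and $A^m$ for a product of copies of $A$. Every copy has its own parameters. Thus $K\mathbf 1$ is the multinomial class with $K$ values, and we denote its regret by $R_K$. The Naive Bayes class with $K$ class values and $m_i$ attributes having $n_i$ values is

$$K\big((n_1\mathbf 1)^{m_1}\otimes\cdots\otimes(n_r\mathbf 1)^{m_r}\big).\tag{1}$$

Further nesting allows, for example, each class value to have its own grouping of the attributes, with an observed subclass variable in each group.

Put $u(n)=n^ne^{-n}/n!$, with $u(0)=1$, and $a_M=uR_M$. Maximizing the likelihood separately in each component gives the identities behind the formulas of Kontkanen et al. (2003):

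$$R_{A\otimes B}=R_AR_B,\qquad R_{A\oplus B}(n)=\sum_{h=0}^n\frac{u(h)u(n-h)}{u(n)}R_A(h)R_B(n-h).\tag{2}$$

The second identity says that $a_{A\oplus B}$ is the convolution $a_A*a_B$. Each of its weights is the largest probability of a binomial distribution with $n$ trials, and so lies in $[1/(n+1),1]$. Hence

$$\Big|\rho_{A\oplus B}(n)-\max_h\big(\rho_A(h)+\rho_B(n-h)\big)\Big|\le\ln(n+1).\tag{3}$$

A *description* of $M$ is a list of definitions, the last of which defines $M$. Each has the form $K_1A_1\oplus\cdots\oplus K_rA_r$ or $A_1^{m_1}\otimes\cdots\otimes A_r^{m_r}$. Here every $A_i$ is $\mathbf 1$ or a class defined earlier, and the multiplicities are positive integers written in binary. The *depth* of $\mathbf 1$ is zero, and the depth of a definition is one more than the largest depth of its $A_i$. We write $|M|$ for the length of the description in bits.

**Theorem 1.** *Fix $D$. There is a deterministic algorithm that, given a description of a composite class $M$ of depth at most $D$ and positive integers $N$ and $d$, computes $\rho_M(N)$ to within $2^{-d}$. The number of bit operations is polynomial in $|M|+\log N+d$, with a degree that depends on $D$.*

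The class (1) has depth three. Its log-regret is therefore computed in time polynomial in

$$\log N+\log K+\sum_{i=1}^r\log(2n_im_i)+d .$$

### 2.2 CONCAVITY: THE SMALLEST CASES

The ratio $u(n+1)/u(n)=(1+1/n)^n/e$ increases to $1$, starting from $1/e$ at $n=0$. So $u$ is decreasing and log-convex. Stirling's bounds give

$$1/(e\sqrt n)\le u(n)\le1/\sqrt{2\pi n}\qquad(n\ge1).\tag{4}$$

We use two known formulas (Mononen & Myllymäki, 2008; Kontkanen & Myllymäki, 2007):

$$R_2(n)=\sum_{j=0}^n\frac{n!}{(n-j)!\,n^j},\qquad R_3(n)=R_2(n)+n.\tag{5}$$

For prime $N$, the first shows that $R_2(N)$ has denominator $N^{N-1}$ in lowest terms. The exact fraction thus cannot even be written down within the time bound of Theorem 1.

**Lemma 1.** *The sequence $R_2$ is increasing and concave. The sequences $uR_3$ and $uR_2^2$ are log-concave.*

*Proof.* Let $v=y-\ln(1+y)$. For real $x>0$ put $I_j=\int_0^\infty e^{-xv}(1+y)^{-j}dy$ and $R(x)=xI_0$. Expanding $(1+y)^n$ shows that $R(n)=R_2(n)$. Since $v'=y/(1+y)$, integration by parts gives

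$$I_0-I_1=\frac1x,\qquad I_0-2I_1+I_2=\int_0^\infty\frac{y^2e^{-xv}}{(1+y)^2}\,dy=\frac{I_2}{x},\qquad R(x)=1+\int_0^\infty\frac{1-e^{-xv}}{y^2}\,dy .$$

The last formula shows that $R$ is increasing and concave on $[0,\infty)$, with $R(0)=1$. Differentiating it and using $v\ge y^2/(2(1+y))$, we get

$$xR'\ge\frac{xI_1}{2}=\frac{R-1}{2},\qquad -x^2R''\ge\frac{xI_2}{4}\ge\frac{x(2I_1-I_0)}4=\frac{R-2}{4}.$$

As $R(6)=3.774\ldots$, monotonicity and concavity give $2+\sqrt3\le R(x)\le2x/3$ for $x\ge6$. For these $x$,

$$-x^2(\ln R^2)''\ge\frac{2R^2-4R+1}{2R^2}\ge\frac12,\qquad -x^2\big(\ln(R+x)\big)''\ge\Big(\frac12+\frac{x-1}{2(x+R)}\Big)^2\ge\frac9{16}.$$

Extend $u$ by the gamma function. The trapezoidal rule gives $(\ln u)''=1/x-\sum_{j\ge1}(x+j)^{-2}\le1/(2x^2)$. Hence both sequences are log-concave from $n=6$ on.

It remains to check that the first seven ratios of consecutive terms are nonincreasing. The table lists $e\,a(n)/a(n-1)$, computed from (5). Its integer entries are exact.

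| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $n^nR_2(n)$ | 2 | 10 | 78 | 824 | 10970 | 176112 | 3309110 |
| $a=uR_3$ | 3 | 3 | 2.944 | 2.906 | 2.878 | 2.858 | 2.842 |
| $a=uR_2^2$ | 4 | 3.125 | 3.004 | 2.943 | 2.904 | 2.877 | 2.857 |

∎

### 2.3 CONCAVITY: THE GENERAL CASE

The convolution of two positive log-concave sequences is log-concave (Hoggar, 1974). The sequence $u$ is not log-concave, so it needs a separate argument.

**Lemma 2.** *For every composite class $M$, the sequence $\rho_M$ is nondecreasing and concave. If $M$ has at least three outcomes, then $a_M$ is nondecreasing and log-concave.*

*Proof.* We first show that if $a$ is positive, nondecreasing and log-concave, then so is $b=u*a$. Positivity and monotonicity are clear. With $a=0$ at negative arguments,

$$\frac{b(n)}{a(n)}=\sum_{j\ge0}u(j)\frac{a(n-j)}{a(n)},\qquad\frac{b(n+1)-b(n)}{a(n)}=\frac{a(n+1)}{a(n)}-\sum_{j\ge0}\big(u(j)-u(j+1)\big)\frac{a(n-j)}{a(n)} .$$

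Each ratio $a(n-j)/a(n)$ is nondecreasing in $n$. So the first expression is nondecreasing, and the second, which is nonnegative, is nonincreasing. Their quotient $b(n+1)/b(n)-1$ is therefore nonincreasing.

We now use induction on the number of binary operations. A class with one or two outcomes has regret $1$ or $R_2$, and the claim holds. For other classes it suffices to prove that $a_M$ is log-concave. Indeed, $a_M\ge u$ cannot decay exponentially, so it is then nondecreasing, and $R_M=a_M/u$ inherits both properties.

Consider $A\oplus B$. If both terms have at least three outcomes, Hoggar's theorem applies. Otherwise $a_{A\oplus B}$ arises by at most two convolutions with $u$, either from $uR_3$ or from the sequence of a term with at least three outcomes.

Consider $A\otimes B$. A factor with one outcome can be dropped. If both factors have two outcomes, Lemma 1 applies. Otherwise one factor, say $A$, has at least three, and $a_AR_B$ is a product of log-concave sequences. ∎

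The full expansion of $M$ contains $W\le2^{|M|}$ copies of $\mathbf 1$, and $|\mathcal X_M|\le2^W$ by induction. Since $\rho_M(1)\le\ln|\mathcal X_M|$, Lemma 2 gives

$$0\le\rho_M(n+1)-\rho_M(n)\le2^{|M|}.\tag{6}$$

## 3 STOCHASTIC COMPLEXITY WITH GUARANTEED ACCURACY

### 3.1 THE INDUCTION HYPOTHESIS

We measure size and accuracy by a single integer $L\ge2$. A statement about a sequence on an interval refers to the integer points of the interval. A sequence is *$L$-flat* on an interval if it rises at most $L$ above its chord there.

A family $\mathcal F$ of descriptions is *good* if the following hold for all $L\ge2$, all $M\in\mathcal F$ with $|M|\le L$, and all $n\le2^L$.

- **(G1)** The value $\rho_M(n)$ can be computed to within $2^{-L}$ in time polynomial in $L$.
- **(G2)** If $t$ is an integer with $1\le t\le n$ and $\rho_M$ is $L$-flat on $[n-t,n]$, then some real polynomial of degree at most $Q$ is within $2^{-L}$ of $\rho_M$ on $[n-t/Q,\,n+t/Q]$. Here $Q=Q(L)\ge4$ is a fixed polynomial.

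Theorem 1 asserts only (G1), but the induction needs both properties. The family $\{\mathbf 1\}$ is good, and so is a finite union of good families. Below, "poly" stands for a quantity bounded by a polynomial in $L$ that depends only on the family.

We need three facts about approximation.

**(F1)** If $f$ is holomorphic and $|f|\le B$ on a disc, then its Taylor polynomial of degree $q$ is within $B2^{-q}$ of $f$ on the concentric disc of half the radius. This follows from Cauchy's estimates.

**(F2)** For $n,B\ge1$, the function $\ln u$ is within $2^{-B}$ of a polynomial of degree $O(B+\log n)$ on $[3n/4,5n/4]$. This follows from (F1) and Stirling's formula $\ln u(w)=-\frac12\ln w+O(1)$ for $\operatorname{Re}w\ge1/2$. Also, $\ln u(n)$ can be computed to $B$ bits in time polynomial in $B+\log n$, directly if $n\le B$ and by Stirling's series otherwise.

**(F3)** Let $P$ be a real polynomial of degree at most $q$, and let $q,B\ge1$. Suppose $|P|\le B$ at the integers of an interval $I$ with integer endpoints and length $\ell\ge2q^2$. Then $|P(w)-P(x)|\le1/4$ for all $x\in I$ and all complex $w$ with $|w-x|\le\ell/(20Bq^2)$.

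To prove (F3), we use Markov's inequality $\|P'\|\le2q^2\|P\|/\ell$ for the maximum norm on the real interval $I$, as Ehlich and Zeller (1964) did. It gives $\|P\|\le B+q^2\|P\|/\ell$, so $\|P\|\le2B$. Iterating gives $\|P^{(j)}\|\le2B(2q^2/\ell)^j$. Taylor's formula now bounds the difference by $2B(e^{1/(10B)}-1)\le1/4$.

Our algorithms will approximate $a_M$ by trigonometric sums. The next lemma turns such an approximation into the conclusion of (G2).

**Lemma 3.** *Let $M$ be composite, let $1\le t\le n\le2^L$, and let $p(h)=a_M(h)e^{-sh-c}$ with $s,c$ real. Suppose that $G(h)=\sum_\theta\gamma_\theta e^{-\mathrm i\theta h}$ has real frequencies $|\theta|\le\mathrm{poly}/t$, that $\sum|\gamma_\theta|\le2^{\mathrm{poly}}p(n)$, and that $|G-p|\le2^{-L-4}p(n)$ on $[n-t/2,n+t/2]$. Then the conclusion of (G2) holds with $Q=\mathrm{poly}$.*

*Proof.* Scale so that $p(n)=1$, and let $\eta=2^{-L-3}$. Expand the exponentials at $n$ and take real parts. This gives a polynomial $P$ of degree $q=\mathrm{poly}$ with $|P-p|\le\eta$ on the interval. Let $\ell=\lfloor t/2\rfloor$. If $\ell<2q^2$, we take $Q>t$, and there is nothing to prove.

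By Lemma 2, $p/u$ is log-concave. So on one of the intervals $[n-\ell,n]$ and $[n,n+\ell]$ it does not exceed its value at $n$. On that interval $p(h)\le u(h)/u(n)\le2$ by (4), and hence $|P|\le3$.

By (F3), $|P-1|\le1/4+\eta$ on the disc of radius $\ell/(60q^2)$ about $n$. On this disc $\ln P$ is holomorphic and bounded by $1$, and at its integer points $|\ln P-\ln p|\le2\eta$. Apply (F1) to $\ln P$ and (F2) to $\ln u$, each with error $\eta$. The claim follows from $\rho_M(h)=\ln p(h)+sh+c-\ln u(h)$. ∎

### 3.2 TILTED SEQUENCES

Let $A$ belong to a good family, with $|A|\le L$. Put $H=2^{L+2}$. By (4), $u\ge e^{-2L}$ on $[0,H]$. Given a real *slope* $s$, choose an integer $h^*\in[0,H]$ and a constant $c$ so that

$$\varphi(h)=\rho_A(h)-sh-c\quad\text{satisfies}\quad\varphi\le0\text{ on }[0,H],\qquad\varphi(h^*)\ge-1 .$$

The *tilted sequence* of $A$ is $p(h)=u(h)e^{\varphi(h)}=a_A(h)e^{-sh-c}$. It is at most $1$ on $[0,H]$.

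If $s$ is a rational number with poly bits, then $h^*$ and $c$ can be found in poly time. We estimate the increments of $\rho_A(h)-sh$ to within $1/(4H)$, and use binary search to find a sign change or an endpoint. By concavity, the value at that point is within $1/4$ of the maximum.

Write $\Delta p(h)=p(h+1)-p(h)$. The following lemma says that $p$ can be rough only near the point where it stops being negligible.

**Lemma 4.** *Let $k$ be an integer with $L\le k\le\mathrm{poly}$. There are an integer $\alpha\in[0,H]$ and a bound $Q_1=\mathrm{poly}$, the latter independent of $s$, with the following properties.*

*(a) $p(h)\le2^{-k}$ for $0\le h<\alpha$.*

*(b) $|\Delta^jp(h)|\le3\big(Q_1/(h-\alpha)\big)^j$ for $0\le j\le k$ and $\alpha<h\le H-j$.*

*(c) If $s$ is rational with poly bits, then $\alpha$ can be computed in poly time. So can, to any accuracy $2^{-\mathrm{poly}}$, the sum of $U(h)p(h)e^{\mathrm i\theta h}$ over any subinterval of $[0,H]$. Here the rational polynomial $U$ has degree poly, and its coefficients and the rational number $\theta/2\pi$ have poly bits.*

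*Proof.* Put $B=k(L+3)$ and $\varepsilon=2^{-B}=(2H)^{-k}$. Binary search on each side of $h^*$, with values of $\varphi$ accurate to within $1$, gives a window $[\alpha,\alpha']$ such that $\varphi\ge-B-2$ in the window and $\varphi\le-B$ in the rest of $[0,H]$. Outside the window $p\le\varepsilon$, which proves (a).

Let $\alpha<h\le\alpha'$ and $t=h-\alpha$. Then $\rho_A$ is $(B+2)$-flat on $[\alpha,h]$. Apply (G2) with $B+3$ in place of $L$, together with (F2). We obtain a polynomial $P$ of degree poly that is within $\varepsilon/4$ of $\ln p$ on an interval of radius $t/\mathrm{poly}$ about $h$. The left half of this interval lies in the window, so there $|P|\le B+2L+3\le2B$.

By (F3), there is $Q_0=\mathrm{poly}$ such that, if $t\ge Q_0$, then $|P(w)-P(h)|\le1/4$ on the disc $|w-h|\le\kappa$, where $\kappa=t/Q_0$. Since $P(h)\le\varepsilon/4$, the function $g=e^P$ satisfies

$$|g|\le2\ \text{ on the disc},\qquad|g-p|\le\varepsilon\ \text{ at its integer points}.\tag{7}$$

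In particular, $|g^{(j)}|\le2\,j!\,(2/\kappa)^j$ within distance $\kappa/2$ of $h$.

To prove (b), take $Q_1=4kQ_0$ and again write $t=h-\alpha$. If $t<2kQ_0$, then $|\Delta^jp(h)|\le2^j\le(Q_1/t)^j$. If $h>\alpha'$, then $|\Delta^jp(h)|\le2^j\varepsilon\le t^{-j}$. In the remaining case (7) gives

$$|\Delta^jp(h)|\le2(2kQ_0/t)^j+2^j\varepsilon\le3(Q_1/t)^j .$$

For (c), we replace $p$ by zero outside the window and cut the window into blocks. Points with $t<Q_1$ form blocks of their own. A later block starting at $h$ is $[h,h+k\ell)$, where $\ell=\lfloor\kappa/(4k)\rfloor\ge1$. Its length is at least $t/(8Q_0)$, so there are $O(Q_1+Q_0L)$ blocks.

On such a block we interpolate $p$ at $h,h+\ell,\dots,h+(k-1)\ell$, using values computed to within $\varepsilon$ by (G1). The interpolation error for $g$ is at most $2(2k\ell/\kappa)^k\le2^{1-k}$. The absolute values of the Lagrange basis polynomials add up to at most $\sum_jk!/(j!\,(k-1-j)!)\le4^k$ on the block. By (7), the total error is at most $2^{1-k}+(2\cdot4^k+1)\varepsilon\le2^{2-k}$. As $p$ does not depend on $k$, repeating the construction with a larger $k$ gives any accuracy $2^{-\mathrm{poly}}$.

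It remains to evaluate the sums $S_j(T)=\sum_{0\le h<T}h^je^{\mathrm i\theta h}$ for $j\le\mathrm{poly}$. The identity

$$S_j(T+T')=S_j(T)+e^{\mathrm i\theta T}\sum_{l\le j}\binom jlT^{j-l}S_l(T')$$

does this in $O(L)$ doubling steps. Each step magnifies rounding errors by at most $2^{\mathrm{poly}}$, so poly bits of working precision suffice. ∎

### 3.3 COMPUTING THE NML: PRODUCTS

**Lemma 5.** *If $\mathcal F$ is good, then so is the family of products $A_1^{m_1}\otimes\cdots\otimes A_r^{m_r}$ with $A_i\in\mathcal F$.*

*Proof.* We have $\rho_M=\sum m_i\rho_{A_i}$ and $\sum m_i\le2^L$. Each $\rho_{A_i}$ lies above its chords, so it is $L$-flat wherever $\rho_M$ is. Apply (G1) and (G2) to the $A_i$ with $2L$ in place of $L$, and add the results with weights $m_i$. ∎

### 3.4 COMPUTING THE NML: SHORT SUMS

A convolution of a few tilted sequences may have a slowly decaying Fourier transform, because each sequence can begin abruptly. We remove this effect by subtracting a second convolution that vanishes near the point of interest. We write $\hat f(\theta)=\sum_yf(y)e^{\mathrm i\theta y}$, and $\Theta_T$ for the set of multiples of $2\pi/T$ in $(-\pi,\pi]$.

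**Lemma 6.** *If $\mathcal F$ is good, then so is the family of explicitly listed sums $M=A_1\oplus\cdots\oplus A_r$ with $A_i\in\mathcal F$.*

*Proof.* Here $r\le L$. For a common slope $s$, let $\varphi_i,h_i^*,c_i,p_i$ be the objects of Section 3.2 for $A_i$, and put

$$p(h)=(p_1*\cdots*p_r)(h)=a_M(h)e^{-sh-\sum c_i}.$$

Call $h\le2^L$ *visible* if $p(h)\ge e^{-6L^2}$. Since $u\ge e^{-2L}$, this holds whenever $h=\sum h_i$ with $\sum\varphi_i(h_i)\ge-4L^2$.

*Step 1: a short formula near a visible point $n$.* Apply Lemma 4 with $k=20L^2$ to obtain $\alpha_1,\dots,\alpha_r$, and let $\alpha=\sum\alpha_i$. Define $f_i(y)=p_i(\alpha_i+y)$ for $y\ge0$, and $f_i(y)=0$ for $y<0$. Put $f=f_1*\cdots*f_r$ and $Z=(H+1)^r\le2^{3L^2}$. By Lemma 4(a),

$$|p(h)-f(h-\alpha)|\le2^{-k}Z<e^{-6L^2}\qquad(0\le h\le H).\tag{8}$$

Hence every visible point is at least $\alpha$. Let $x=n-\alpha$. If $x=0$, then (8) shows that $\prod p_i(\alpha_i)$ is within $2^{-L-4}p(n)$ of $p(n)$. Suppose that $x\ge1$.

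Let $\psi$ be the continuous function that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has derivative proportional to $(y-1)^k(2-y)^k$ in between. It is $k$ times continuously differentiable, and Markov's inequality gives $|\psi^{(j)}|\le(18k^2)^j$ for $j\le k$. Define

$$\chi(y)=\psi\Big(\frac{2y}{3x}\Big),\qquad\chi_0(y)=\psi\Big(\frac{4ry}{x}\Big),$$

$$g=(\chi f_1)*\cdots*(\chi f_r)-(\chi_0f_1)*\cdots*(\chi_0f_r).$$

The first convolution equals $f$ for $y\le3x/2$, and the second vanishes for $y\ge x/2$. Thus $g=f$ on $[x/2,3x/2]$. Moreover, $g$ is supported in $[0,T)$ with $T=3rx$, so on this range

$$g(y)=\frac1T\sum_{\theta\in\Theta_T}\hat g(\theta)e^{-\mathrm i\theta y}.\tag{9}$$

Put $Q_2=8rQ_1+72rk^2$. We claim that the terms with $|\theta|\ge\pi Q_2/x$ are negligible. There are no such terms unless $x\ge Q_2$, so assume this.

Let $\delta_i=(\chi-\chi_0)f_i$. Then $\Delta^k\delta_i(y)$ vanishes unless $x/(8r)<y<3x$. In that range $\alpha_i+y+k\le4n\le H$, so Lemma 4(b) gives $|\Delta^jf_i(y)|\le3(8rQ_1/x)^j$. The two cutoffs vary on disjoint intervals, so $|\Delta^j(\chi-\chi_0)|\le(72rk^2/x)^j$. The Leibniz rule for differences now gives $|\Delta^k\delta_i|\le3(Q_2/x)^k$. Summing by parts $k$ times, and using $|1-e^{\mathrm i\theta}|\ge2|\theta|/\pi$, we obtain

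$$|\hat\delta_i(\theta)|\le\frac{9x\,(Q_2/x)^k}{|1-e^{\mathrm i\theta}|^k}\le9x\,2^{-k}\qquad(\pi Q_2/x\le|\theta|\le\pi).$$

The transforms of $\chi f_i$ and $\chi_0f_i$ are bounded by $3x$. Telescoping the difference of the two products gives $|\hat g(\theta)|\le3rZ2^{-k}$ at these frequencies.

Delete these terms from (9), set $y=h-\alpha$, and call the result $G(h)$. By (8),

$$|G-p|\le(3r+1)Z2^{-k}\le2^{-L-4}p(n)\quad\text{on }[n-x/2,\,n+x/2].\tag{10}$$

The sum $G$ has at most $3rQ_2+1$ terms. Its frequencies are below $\pi Q_2/x$ in absolute value, and its coefficients are bounded by $2Z$.

*Step 2: proof of (G1).* By (6), every $h_i^*$ equals $H$ for $s=-2$, and equals $0$ for $s=2^L+2$. Bisection therefore finds slopes $s<s'\le s+1/H$ with $\sum h_i^*(s)\ge n\ge\sum h_i^*(s')$.

For the slope $s$, we have $\varphi_i\ge-3$ at both $h_i^*(s)$ and $h_i^*(s')$. By concavity the same holds between them. Some choice of such intermediate integers adds up to $n$, so $n$ is visible. Lemma 4(c) computes the transforms of $\chi f_i$ and $\chi_0f_i$, and hence $G(n)$, to any accuracy $2^{-\mathrm{poly}}$. Step 1 thus gives $p(n)$ with relative error at most $2^{-L-3}$. Finally, $\rho_M(n)=\ln p(n)+sn+\sum c_i-\ln u(n)$.

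*Step 3: proof of (G2).* Let $\rho^*(h)$ be the maximum of $\sum\rho_{A_i}(h_i)$ subject to $\sum h_i=h$. This sequence is concave, and by (3) it is within $L^2$ of $\rho_M$ on $[0,n]$. If $\rho_M$ is $L$-flat on $[n-t,n]$, then $\rho^*$ is $3L^2$-flat there.

Take $s$ to be the slope of the chord of $\rho^*$ over $[n-t,n]$. The global maximum of $\rho^*(h)-sh$ is then attained in this interval, and it is at least $\sum c_i-r$. The values at both endpoints are therefore at least $\sum c_i-4L^2$. So $n-t$ and $n$ are both visible, and in particular $x=n-\alpha\ge t$. Now (10) and Lemma 3 give (G2). ∎

### 3.5 COMPUTING THE NML: LARGE MULTIPLES

Lemma 6 cannot be applied to $KA$ when $K$ is exponentially large. In this case log-concavity provides the smoothness that we need.

We recall two standard estimates. If a log-concave distribution $p$ on the integers has standard deviation $\sigma$ and attains its maximum $\gamma$ at $h_0$, then

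$$p(h)\le\gamma\,e^{1-\gamma|h-h_0|/4},\qquad\gamma\asymp1/(1+\sigma),\tag{11}$$

with absolute implied constants. Indeed, since the total mass is one, $p$ has fallen below $\gamma/e$ at distance $\lceil e/\gamma\rceil\le4/\gamma$ from $h_0$. Log-concavity then gives the first estimate. That estimate implies $\sigma=O(1/\gamma)$, and Chebyshev's inequality gives the lower bound on $\gamma$.

**Lemma 7.** *If $\mathcal F$ is good, then so is the family of multiples $M=KA$ with $A\in\mathcal F$.*

*Proof.* Let $k=12L$. If $K<k$, we list the copies and use Lemma 6, with poly in place of $L$. So assume $k\le K\le2^L$. In the first three steps we also assume that $A$ has at least three outcomes.

For a slope $s$, define the distribution $\nu(h)=a_A(h)e^{-sh}/z$ on $[0,H]$, where $z$ is the normalizing constant. Let $p$ be its $K$-fold convolution. Both are log-concave by Lemma 2, and

$$p(h)=a_M(h)e^{-sh}z^{-K}\qquad(0\le h\le H).\tag{12}$$

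The tilted sequence of $A$ has sum at least $e^{-2L-1}$ on $[0,H]$. Hence, for rational $s$ with poly bits, Lemma 4(c) computes $\ln z$, $\hat\nu(\theta)$, and the mean and variance of $\nu$ to any accuracy $2^{-\mathrm{poly}}$. In this proof, call $h$ *visible* if $p(h)\ge2^{-8L}$.

*Step 1: a short formula.* Let $\sigma$ be the standard deviation of $p$, and put $V=1+\sigma$. By (11), every visible point is within $C_1LV$ of the mode, for an absolute constant $C_1$. Choose an integer $T\in[C_2kV,2C_2kV]$, where $C_2$ is a sufficiently large absolute constant. Then

$$\frac1T\sum_{\theta\in\Theta_T}\hat\nu(\theta)^Ke^{-\mathrm i\theta h}=\sum_{j\in\mathbb Z}p(h+jT).\tag{13}$$

For $h$ within $2C_1LV$ of the mode, (11) bounds the total of the terms with $j\ne0$ by $2^{-k}$.

Let $g$ be the $\lfloor K/k\rfloor$-fold convolution of $\nu$. Its variance is at least $\sigma^2/(2k)$, so $\max g=O(\sqrt k/V)$ by (11). Since $g$ is unimodal, one summation by parts gives $|\hat g(\theta)|\le\pi\max g/|\theta|$. Hence, for an absolute constant $C_3$,

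$$|\hat\nu(\theta)|^K\le|\hat g(\theta)|^k\le2^{-k}\qquad(C_3\sqrt k/V\le|\theta|\le\pi).$$

Keep only the terms of (13) with $|\theta|\le2C_2C_3k^{3/2}/T$. This leaves a sum $G$ with $O(k^{3/2})$ terms, frequencies $O(\sqrt k/V)$ and coefficients bounded by $1$. Within $2C_1LV$ of the mode,

$$|G-p|\le2^{1-k}\le2^{-L-4}\,2^{-8L}.\tag{14}$$

*Step 2: proof of (G1).* We may assume $n\ge1$. The mean of $p$ is decreasing in $s$, with derivative at most $KH^2$ in absolute value. At $s=0$ it is at least $H/2>n$, because $a_A$ is nondecreasing. At $s=2^L+3L$ it is below $1/2$, by (6). Bisection finds, in $O(L)$ steps, a slope for which the mean is within $1/2$ of $n$.

If the mode is at most $n$, then $p(h)\le p(n)$ for $h\ge n$, and the mean is at most $n-1+(KH)^2p(n)$. If the mode is at least $n$, the mean is likewise at least $n+1-(n+1)^2p(n)$. In both cases $p(n)\ge1/(2K^2H^2)$, so $n$ is visible.

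We now evaluate $G(n)$. Raising $\hat\nu(\theta)$ to the power $K$ costs only $O(L)$ bits of precision. Then (14) and (12) give $\rho_M(n)$ to within $2^{-L}$.

*Step 3: proof of (G2).* If $\rho_M$ is $L$-flat on $[n-t,n]$, then so is $\ln a_M$, because $\ln u$ is convex. Take $s$ to be the slope of the chord of $\ln a_M$. Then $p$ has a mode in $[n-t,n]$, and

$$p(n-t)=p(n)\ge e^{-L}\max p\ge e^{-L}/(KH+1).$$

So both endpoints are visible. It follows that $t\le2C_1LV$, and that (14) holds on $[n-t/2,n+t/2]$. The frequencies of $G$ are $O(L\sqrt k/t)$, and Lemma 3 applies.

*Step 4: few outcomes.* Whether $A$ has one, two or more outcomes can be read off its description in poly time. In the first two cases, write $K|\mathcal X_A|=3K'+j$ with $0\le j\le2$. Then $KA$ has the same regret as the sum of $K'(\mathbf 1\oplus\mathbf 1\oplus\mathbf 1)$ and $j$ copies of $\mathbf 1$. Such classes form a good family, by Lemma 6, the case just proved, and Lemma 6 again. ∎

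### 3.6 COMPUTING THE NML: THE RECURSION

*Proof of Theorem 1.* We show by induction on $D$ that the descriptions of depth at most $D$ form a good family. This is clear for $D=0$. A product definition is covered by Lemma 5. A sum definition $K_1A_1\oplus\cdots\oplus K_rA_r$ can be rewritten, with a polynomial increase in length, as an explicitly listed sum of the classes $K_iA_i$. It is then covered by Lemmas 7 and 6. Finally, apply (G1) with $L=\max\{2,|M|,\lceil\log_2N\rceil,d\}$. ∎

## 4 HARDNESS AT UNBOUNDED DEPTH

Lemma 2 holds at every depth, so one might hope that Theorem 1 does too. We now show that this would give polynomial-time algorithms for all of #P.

**Theorem 2.** *Given a description of a composite class $M$ of unrestricted depth, and $N$ in binary, it is #P-hard under Turing reductions to compute $\rho_M(N)$ to within additive error $1$.*

*Proof.* Let $w_1,\dots,w_r$ be positive integers, let $C=1+\sum_{i=1}^rw_i$, and let $0\le w_0<C$. Write $w(S)=\sum_{i\in S}w_i$. Counting the sets $S\subseteq\{1,\dots,r\}$ with $w(S)=w_0$ is #P-hard. Indeed, by encoding the vertices of a graph as digit positions in a large base, it includes counting perfect matchings (Valiant, 1979).

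Put $m=1000\,C^22^r$ and $Y=(2\cdot\mathbf 1)^m$, and define

$$M_0=C\,(Y^2),\qquad M_i=M_{i-1}\otimes\big(M_{i-1}\oplus w_i\,(Y^{2^{i-1}})\big).$$

The description of $M_r$ has polynomial length.

To every class built from $Y$ we assign a concave sequence $\tau$. We start from $\tau_Y=\ln R_2$, add the sequences at a product, and put $\tau_{A\oplus B}(n)=\max_h(\tau_A(h)+\tau_B(n-h))$. Write $\tau_i$ for the sequence of $M_i$. The expansion of $M_r$ contains at most $3C2^r$ copies of $Y$, so repeated use of (3) gives

$$|\rho_{M_r}-m\tau_r|\le3C2^r\ln(3C+1)\le9C^22^r\quad\text{on }[0,3C].\tag{15}$$

The first three increments of $\ln R_2$ are $\beta_1=\ln2$, $\beta_2=\ln(5/4)$ and $\beta_3=\ln(52/45)$. They satisfy $2\beta_2\le\beta_1$ and $\beta_2\le2\beta_3$. The increments of $\tau_0$ equal $2\beta_2$ on $[C,2C]$ and $2\beta_3$ on $[2C,3C]$. We claim that

$$\tau_i(n)=\sum_{S\subseteq\{1,\dots,i\}}\tau_0(n-w(S))+\text{const}\quad\text{on }J_i=[C+w_1+\cdots+w_i,\ 3C].\tag{16}$$

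This is trivial for $i=0$. If it holds for $i-1$, then the increments of $\tau_{i-1}$ within $J_{i-1}$ lie in

$$[2^i\beta_3,\,2^i\beta_2]\subseteq[2^{i-1}\beta_2,\,2^{i-1}\beta_1].$$

The sequence $\tau'$ of $w_i(Y^{2^{i-1}})$ has increments $2^{i-1}\beta_1$ up to the argument $w_i$, and at most $2^{i-1}\beta_2$ afterwards. For $n\in J_i$, let $\lambda$ be an increment of $\tau_{i-1}$ within $J_{i-1}$ adjacent to $n-w_i$. By concavity, $\tau_{i-1}(h)-\lambda h$ is maximal at $n-w_i$, and $\tau'(h)-\lambda h$ is maximal at $w_i$. So $(n-w_i,w_i)$ is an optimal split of $n$, and

$$\tau_i(n)=\tau_{i-1}(n)+\tau_{i-1}(n-w_i)+\tau'(w_i).$$

This proves (16).

Inside $(C,3C)$, the central second difference of $\tau_0$ vanishes except at $2C$. The point $n=2C+w_0$ and its two neighbours lie in $J_r$. Hence

$$2\tau_r(n)-\tau_r(n-1)-\tau_r(n+1)=2(\beta_2-\beta_3)\cdot\#\{S:w(S)=w_0\}.$$

By (15), three values of $\rho_{M_r}$ with error at most $1$ determine the left side to within $40C^22^r/m=0.04$. Since $\beta_2-\beta_3=\ln(225/208)>0.07$, rounding recovers the count. ∎

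## 5 CONCLUSION AND FUTURE WORK

We have shown that $d$ bits of the log-regret can be computed in time polynomial in $d$ and in the bit length of the input, for composite model classes of any fixed depth. This includes a single multinomial variable and Naive Bayes with an observed class variable. For descriptions of unbounded depth the problem is #P-hard.

The result is a complexity bound. We have not optimized the degree of the polynomial, which is large already for Naive Bayes, and we have not implemented the algorithm. For moderate sample sizes the earlier methods are likely to be faster, and a sharper analysis of (9) and (13) would be the first step toward a practical version.

Two theoretical questions remain. The proof of Theorem 2 uses each $M_{i-1}$ twice, so it does not settle the case of unbounded depth in which every definition is used only once. Our methods also rely on (2), which fails when parameters are tied or when the class variable is summed out of the likelihood.
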